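\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=1in,top=1in,right=1in,bottom=1.35in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PT}{\mathcal{P}_{\mathbb{T}}}
\newcommand{\PTp}{\mathcal{P}_{\mathbb{T}^{\perp}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sgn}{Sgn}

\title{Low-rank Matrix Completion in a General Basis\\ without Dual Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

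\begin{abstract}
This paper gives a short proof of the theorem of Tasissa and Lai that nuclear norm
minimization recovers an $n\times n$ matrix of rank $r$ and coherence $\nu$ from
$O(nr\nu\log^2 n)$ random coefficients in a non-orthogonal basis. The proof uses no dual
certificate, no golfing scheme and no invertibility estimate on the tangent space. An
elementary replacement argument bounds the probability of failure by a single matrix
exponential moment. This also lowers the number of measurements to $O(nr\nu\log n)$.
One constant in the original statement needs a correction: it omits a square that is present
in the original proof. We prove the corrected statement for every basis, and the printed
statement when the affected quantity is at most $\max(16,\log_2 n)$. A counterexample shows
that the printed statement is false without some such restriction.
\end{abstract}

\section{Introduction}

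Many problems in data analysis ask for a low-rank matrix of which only a few linear
measurements are known. The usual convex method returns the matrix of least nuclear norm that
fits the data. Its exactness was proved for randomly sampled entries in \cite{CR,CT}, and for
random coefficients in an orthonormal basis in \cite{Gross}. Tasissa and Lai \cite{TL} removed
the orthogonality. Let $\{w_\alpha\}_{\alpha=1}^L$ be a basis of a subspace
$\Sb\subset\R^{n\times n}$ with $\|w_\alpha\|_F=1$, let $M\in\Sb$ have rank $r\ge1$, and let
$\Omega$ consist of $m$ random indices. They study the program
\begin{equation}\label{eq:program}
\underset{X\in\Sb}{\text{minimize}}\quad\|X\|_*
\qquad\text{subject to}\quad \ip{X}{w_\alpha}=\ip{M}{w_\alpha},\quad\alpha\in\Omega .
\end{equation}
The motivating example is Euclidean distance geometry \cite{TLedg}, where $M$ is a Gram matrix
and the measurements are squared distances. The main theorem of \cite{TL} says that, under a
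coherence condition on $M$ and a correlation condition on the basis, $O(nr\nu\log^2n)$
measurements make $M$ the unique solution with high probability. Our goal is a simpler proof of
this theorem.

\paragraph{Challenges}
The shortest earlier proofs of exact completion that we know use the golfing scheme of Gross
\cite{Gross}. This is the route of Recht \cite{Recht}, of Chen \cite{Chen} and of the recent
textbook \cite[Section 16.4]{BSS}. One shows that sampling is well conditioned on the tangent
space, derives an optimality criterion for approximate dual certificates, and builds a
certificate from about $\log n$ batches of measurements while tracking several norms. In the
non-orthogonal setting of \cite{TL}, this takes an operator Chernoff bound and three Bernstein
estimates (vector, matrix and scalar). The batches are also the source of the second logarithm.

For entry sampling, that logarithm was reduced by a leave-one-out analysis in \cite{DC}. It was
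recently removed by Hariri \cite{Hariri}, using trace moments of a Neumann series, and by Yan et
al.\ \cite{Yan}, using $U$-statistics. These works treat the standard basis and construct more
elaborate certificates. Like \cite{Chen}, they do not need the joint coherence condition
\eqref{eq:coh3} that \cite{TL} assumes, so our result does not contain theirs.

\paragraph{Contributions}
We argue directly with the perturbations of $M$ that do not increase the nuclear norm.
\begin{enumerate}
\item We prove the recovery theorem from one deterministic representation of these
perturbations and one elementary lemma on random coordinates. Beyond basic linear algebra, the
only outside ingredient is the Golden--Thompson inequality. The proof applies to every subspace
$\Sb$ and saves a factor $\log n$.
\item We determine the correct power of $\|H^{-1}\|_\infty$ in the sample bound, where $H$ is the
Gram matrix of the basis. The statement in \cite{TL} has the first power and its proof has the
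second. The second is both sufficient and necessary. The difference does not affect the order
of the bound in the regime $\|H^{-1}\|_\infty=O(1)$ intended in \cite{TL}.
\end{enumerate}

\paragraph{Outline}
Section~\ref{sec:setting} recalls the hypotheses of \cite{TL}. Section~\ref{sec:main} states and
proves the main result, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:appendix}
compares our numerical constants with those of \cite{TL} and gives the counterexample.

\paragraph{Notation}
Table~\ref{tab:notation} lists the notation. The indices $\alpha,\gamma$ run over
$\{1,\dots,L\}$, and $\log$ is the natural logarithm.

\begin{table}[h!]
\centering
\begin{tabular}{|cl||cl|}
\hline
$\ip{X}{Y}$ & $\Tr(X^TY)$ & $\|X\|$ & Spectral norm\\
$X\oplus Y$ & Block diagonal matrix & $\|X\|_F$ & Frobenius norm\\
$X\preceq Y$ & $Y-X$ is positive semidefinite & $\|X\|_*$ & Nuclear norm\\
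$\Sgn X$ & $UV^T$, for a compact SVD $X=U\Sigma V^T$ & $\|X\|_\infty$ & Largest absolute row sum\\
\hline
\end{tabular}
\caption{Notation}
\label{tab:notation}
\end{table}

\section{The Completion Problem in a Non-orthogonal Basis}\label{sec:setting}

The definitions and the sampling model in this section are those of \cite{TL}.

\subsection{Correlation parameter}

\begin{definition}
The basis has correlation parameter $\mu\ge0$ if
\begin{equation}\label{eq:corr}
\Big\|\frac1n\sum_\alpha w_\alpha^Tw_\alpha-I\Big\|\le\mu
\qquad\text{and}\qquad
\Big\|\frac1n\sum_\alpha w_\alpha w_\alpha^T-I\Big\|\le\mu .
\end{equation}
\end{definition}

We use only the consequence that $\sum_\alpha w_\alpha^Tw_\alpha$ and
$\sum_\alpha w_\alpha w_\alpha^T$ have spectral norm at most $(\mu+1)n$.

\subsection{Dual basis formulation}

Let $H_{\alpha\gamma}=\ip{w_\alpha}{w_\gamma}$. The dual basis
$z_\alpha=\sum_\gamma(H^{-1})_{\alpha\gamma}w_\gamma$ gives the expansion
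$X=\sum_\alpha\ip{X}{w_\alpha}z_\alpha$ of every $X\in\Sb$. In \cite{TL} the constraints are also
written as $\sum_{\alpha\in\Omega}\ip{X-M}{w_\alpha}z_\alpha=0$. This is the same program as
\eqref{eq:program}, since the $z_\alpha$ are linearly independent. Throughout, we write
\[
\lambda=\lambda_{\max}(H^{-1}),\qquad h=\|H^{-1}\|_\infty .
\]
Then $1\le\lambda\le h$, because $H$ has unit diagonal and an induced norm bounds every eigenvalue.

\paragraph{Coherence.}
Let $M=U\Sigma V^T$ be a compact singular value decomposition. The orthogonal projections onto
the tangent space at $M$ and onto its complement are given by
\[
\PTp X=(I-UU^T)X(I-VV^T),\qquad \PT X=X-\PTp X .
\]

\begin{definition}
The matrix $M$ has coherence $\nu$, with a constant $c_v\ge\lambda h$, if for every $\alpha$
\begin{align}
\sum_\gamma\ip{\PT w_\alpha}{w_\gamma}^2&\le\frac{\nu r}{n},\label{eq:coh1}\\
\sum_\gamma\ip{\PT z_\alpha}{w_\gamma}^2&\le c_v\frac{\nu r}{n},\label{eq:coh2}\\
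\ip{w_\alpha}{UV^T}^2&\le\frac{\nu r}{n^2}.\label{eq:coh3}
\end{align}
\end{definition}

These conditions enter the proof through the following three numbers and one $L\times L$ matrix:
\begin{equation}\label{eq:params}
C_*=\max\big(c_v,(\mu+1)h^2\big),\qquad \rho=\frac{C_*\nu r}{n},\qquad
\eta=\frac{h\sqrt{\nu r}}{n},\qquad K_{\alpha\gamma}=\ip{w_\alpha}{\PT z_\gamma}.
\end{equation}
Note that $(\mu+1)n\eta^2\le\rho$.

\begin{lemma}\label{lem:basic}
If $M$ has coherence $\nu$, the following statements hold.
\begin{enumerate}
\item[(a)] Every row and every column of $K$ has squared Euclidean norm at most $\rho$.
\item[(b)] $|\ip{z_\alpha}{UV^T}|\le\eta$ for every $\alpha$.
\item[(c)] $0<\eta\le\rho$ and $L\rho\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For columns this is \eqref{eq:coh2}. Row $\alpha$ is $H^{-1}$ applied to the vector
$(\ip{\PT w_\alpha}{w_\gamma})_\gamma$, so its bound follows from \eqref{eq:coh1} and
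$\lambda^2\le c_v$.

(b) Expand $z_\alpha$ in the basis and use \eqref{eq:coh3}.

(c) Write $M=\sum_\alpha a_\alpha w_\alpha$. Since $\|M\|_F^2=a^THa$, we have
$\|a\|_2\le\sqrt\lambda\,\|M\|_F\le h\|M\|_F$. By \eqref{eq:coh3},
\[
\|M\|_F\le\|M\|_*=\sum_\alpha a_\alpha\ip{w_\alpha}{UV^T}\le\sqrt L\,\eta\,\|M\|_F .
\]
Hence $n\eta\ge\sqrt L\,\eta\ge1$. The claims now follow from $\rho\ge n\eta^2$.
\end{proof}

\paragraph{Sampling Model.}
The sample $\Omega=(\alpha_1,\dots,\alpha_m)$ consists of independent uniform draws from
$\{1,\dots,L\}$. In the proof, $\eps_1,\dots,\eps_m$ are independent uniform signs, independent
of $\Omega$.

\section{Main Result and Proof}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $M\in\Sb$ have rank $r\ge1$ and satisfy \eqref{eq:coh1}--\eqref{eq:coh3}, and let the basis
satisfy \eqref{eq:corr}. With $C_*=\max(c_v,(\mu+1)h^2)$, for every $m$,
\[
\Pr\big[\,M\text{ is not the unique solution of \eqref{eq:program}}\,\big]
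\le 2(L+n)\exp\Big(-\frac{mn}{133\,C_*\nu rL}\Big).
\]
In particular, $M$ is the unique solution with probability at least $1-n^{-\beta}$ if
\begin{equation}\label{eq:m}
m\ge133\,C_*\nu r\,\frac Ln\,\big[\beta\log n+\log(2L+2n)\big].
\end{equation}
\end{theorem}

Since $L\le n^2$, the right side of \eqref{eq:m} is $O(C_*\beta\,nr\nu\log n)$ for $\beta>1$. The
sample bound in \cite[Theorem 1]{TL} is
\begin{equation}\label{eq:TL}
m\ge48\,l\,nr\Big[C\nu+\frac{n}{Lr}\Big]\big[\beta\log n+\log(4l)\big],
\qquad l=\log_2\Big(4\sqrt{2Lr}\,\frac{\lambda_{\max}(H)}{\lambda_{\min}(H)}\Big).
\end{equation}
To describe its constant, put
\[
C_1=\max\big(\lambda^3,\,c_v,\,16(\mu+1)h\big),\qquad
C_2=\max\big(\lambda^3,\,c_v,\,16(\mu+1)h^2\big).
\]
The constant printed in \cite{TL} is $C=C_1$, because the expression $\min((\mu+1)h,\frac14)$ in
its definition always equals $\frac14$. However, the failure probability $p_3$ in that proof
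contains $(\mu+1)h^2$, which calls for $C=C_2$. Theorem~\ref{thm:main} implies the following, by
the arithmetic in Appendix~\ref{sec:appendix}.

\begin{corollary}[The theorem of Tasissa and Lai]\label{cor:TL}
Assume the hypotheses of Theorem~\ref{thm:main} and let $\beta>1$. Then $M$ is the unique solution
of \eqref{eq:program} with probability at least $1-n^{-\beta}$ in each of the following cases.
\begin{enumerate}
\item[(a)] Condition \eqref{eq:TL} holds with $C=C_2$.
\item[(b)] Condition \eqref{eq:TL} holds with the printed constant $C=C_1$, and
$h\le\max(16,\log_2n)$.
\end{enumerate}
\end{corollary}

The analysis in \cite{TL} is declared to require $h=O(1)$; see Remark~1 there. In that regime,
part (b) gives the printed statement for all large $n$, and for all $n$ when $h\le16$.
Proposition~\ref{prop:counter} shows that (b) is false if the restriction on $h$ is dropped.

The proof of Theorem~\ref{thm:main} has two parts. If recovery fails, some $\Delta\ne0$ in $\Sb$
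with $\|M+\Delta\|_*\le\|M\|_*$ has a measurement vector that vanishes on $\Omega$. The first part
shows that all such vectors, normalized in $\ell_1$, lie in one fixed linear image of a nuclear
norm ball. The second part shows that a set of $\ell_1$-unit vectors is unlikely to have a member
vanishing on $\Omega$, unless the set correlates strongly with random signs placed on $\Omega$. By
the first part, this correlation is at most the spectral norm of one random matrix.

The argument draws on earlier ideas as follows.
\begin{enumerate}
\item Proving recovery by showing that a random kernel misses the descent directions is the method
of \cite{CRPW}, built on Gordon's escape theorem \cite{Gordon}, and of the small-ball approach
\cite{Mendelson,Tropp}. These works normalize in the Euclidean norm. For matrix completion, the
descent cone is badly conditioned in that norm \cite{KS}.
\item Normalizing in $\ell_1$, and treating a projection by $\ell_1$--$\ell_\infty$ duality, comes
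from the theory of $\ell_1$ subspace embeddings; see Talagrand \cite{Talagrand} and Cohen and Peng
\cite[Section 8]{CP}. Bounding a signed sum over a nuclear norm ball by a spectral norm is standard
in noisy completion \cite{NW}.
\item Lemma~\ref{lem:escape} does the work usually done by symmetrization and the contraction
principle \cite{LT}. Like the usual proof of that principle, its proof changes one coordinate at a
time.
\end{enumerate}
We have not seen these ideas combined to prove exact completion. Two examples illustrate the result.

\medskip\noindent\textbf{Orthonormal Bases}: For an orthonormal basis of $\R^{n\times n}$, such as
the standard one, we have $H=I$ and may take $\mu=0$ and $c_v=1$. Thus
$133\,nr\nu[\beta\log n+\log(2n^2+2n)]$ measurements suffice. This is one logarithm fewer than in
the general bounds of \cite{Gross,Recht}.

\medskip\noindent\textbf{Euclidean Distance Geometry}: The values $h=8$, $c_v=32$ and $\mu=1$
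reported in \cite{TL} give $C_*=128$. Corollary~\ref{cor:TL}(b) applies for every $n$, and
Theorem~\ref{thm:main} needs $O(nr\nu\log n)$ distances.

\medskip
We now state the deterministic part of the proof.

\begin{theorem}\label{thm:rep}
Under the hypotheses of Theorem~\ref{thm:main}, there are square matrices $F_1,\dots,F_L$ of size
$L+n$ with
\begin{equation}\label{eq:F}
\|F_\alpha\|\le4\rho,\qquad \sum_\alpha F_\alpha^TF_\alpha\preceq4\rho I,\qquad
\sum_\alpha F_\alpha F_\alpha^T\preceq4\rho I
\end{equation}
and the following property. If $\Delta\in\Sb$, $\|M+\Delta\|_*\le\|M\|_*$ and
$x_\alpha=\ip{\Delta}{w_\alpha}$, then there is a matrix $Q$ with $\|Q\|_*\le2\|x\|_1$ and
$x_\alpha=\ip{F_\alpha}{Q}$ for every $\alpha$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:rep}}

\begin{proof}
Put $\Delta_\perp=\PTp\Delta$. The matrix $UV^T+\Sgn\Delta_\perp$ has spectral norm one, and pairing
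it with $M+\Delta$ gives $\|M+\Delta\|_*\ge\|M\|_*+\ip{UV^T}{\Delta}+\|\Delta_\perp\|_*$. Since
$\Delta=\sum_\gamma x_\gamma z_\gamma$, Lemma~\ref{lem:basic}(b) yields
\begin{equation}\label{eq:cone}
\|\Delta_\perp\|_*\le-\ip{UV^T}{\Delta}\le\eta\|x\|_1 .
\end{equation}
Pairing $\Delta=\PT\Delta+\Delta_\perp$ with $w_\alpha$ gives
\begin{equation}\label{eq:fixed}
x_\alpha=(Kx)_\alpha+\ip{w_\alpha}{\Delta_\perp}.
\end{equation}

We move the large entries of $K$ to the left side. Write $K=A+B$, where $B$ keeps the entries of
absolute value greater than $2\rho$ and $A$ keeps the others. Since
$|B_{\alpha\gamma}|\le K_{\alpha\gamma}^2/(2\rho)$, Lemma~\ref{lem:basic}(a) shows that
$\|B\|_\infty$ and $\|B^T\|_\infty$ are at most $\frac12$. So is $\|B\|$, because
$\|B\|^2\le\|B^TB\|_\infty$. Hence $N=(I-B)^{-1}=\sum_{j\ge0}B^j$ satisfies $\|N\|_\infty\le2$ and
$\|N\|\le2$. Define
\[
D_\alpha=\diag(A_{\alpha1},\dots,A_{\alpha L})\oplus\eta w_\alpha,\qquad
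F_\alpha=\sum_\gamma N_{\alpha\gamma}D_\gamma,\qquad
Q=\diag(x)\oplus\eta^{-1}\Delta_\perp .
\]
The $F_\alpha$ do not depend on $\Delta$. By \eqref{eq:cone}, $\|Q\|_*\le2\|x\|_1$. Equation
\eqref{eq:fixed} says that $((I-B)x)_\alpha=\ip{D_\alpha}{Q}$, and therefore
$x_\alpha=\ip{F_\alpha}{Q}$.

It remains to check \eqref{eq:F}. Lemma~\ref{lem:basic}(c) gives $\|D_\alpha\|\le2\rho$, so
$\|F_\alpha\|\le2\rho\|N\|_\infty\le4\rho$. Also $\sum_\alpha D_\alpha^TD_\alpha\preceq\rho I$. For
the first block this is Lemma~\ref{lem:basic}(a), and for the second it follows from
\eqref{eq:corr} and $(\mu+1)n\eta^2\le\rho$. For any vector $u$, applying $N$ to each coordinate of
the vectors $D_\gamma u$ gives
\[
\sum_\alpha\|F_\alpha u\|_2^2\le\|N\|^2\sum_\gamma\|D_\gamma u\|_2^2\le4\rho\|u\|_2^2 .
\]
The same argument applies to the transposes.
\end{proof}

\begin{remark}
The splitting of $K$ is needed only when $\PT\Sb\not\subset\Sb$. Suppose that $\PT\Sb\subset\Sb$, as
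happens for $\Sb=\R^{n\times n}$. Then \eqref{eq:coh1} gives
$\|\PT w_\alpha\|_F^2\le\lambda\nu r/n$, so $|K_{\alpha\gamma}|\le h\lambda\nu r/n\le\rho$, $B=0$ and
$F_\alpha=D_\alpha$. The proof in \cite{TL} uses this bound on $\|\PT w_\alpha\|_F$ for every $\Sb$,
although its derivation requires $\PT w_\alpha\in\Sb$. The argument above does not use it.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}

The next lemma takes the place of the dual certificate. It involves no matrices.

\begin{lemma}\label{lem:escape}
Let $\cX\subset\R^L$ be a finite nonempty set of vectors with $\|x\|_1=1$. For every $t>0$,
\[
\Pr\big[\text{some }x\in\cX\text{ vanishes on }\Omega\big]
\le\Big(1+\frac{t}{2L}\Big)^{-m}\;\E\max_{x\in\cX}\exp\Big(t\sum_{i=1}^m\eps_ix_{\alpha_i}\Big).
\]
\end{lemma}

\begin{proof}
Consider first one uniform index $\alpha$ and one independent uniform sign $\eps$. Fix a function
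$f:\cX\to[0,\infty)$, let $c=f(x^*)$ be its maximum, and put
\[
a=\max_{x\in\cX}f(x)\mathbf 1\{x_\alpha=0\},\qquad b=\max_{x\in\cX}f(x)e^{t\eps x_\alpha}.
\]
Then $a\le b$ and $a\le c$. Testing $b$ at $x^*$ gives
$b\ge c(1+t\eps x^*_\alpha)\ge a+ct\eps x^*_\alpha$. Together these imply
$b\ge a+ct\max(\eps x^*_\alpha,0)$. The vector $x^*$ does not depend on $(\alpha,\eps)$, so
$\E\max(\eps x^*_\alpha,0)=\|x^*\|_1/(2L)$ and
\begin{equation}\label{eq:step}
\E b\ge\E a+\frac{ct}{2L}\ge\Big(1+\frac t{2L}\Big)\E a .
\end{equation}
Now replace the $m$ constraints one at a time. For $0\le j\le m$, let
\[
\phi_j=\E\max_{x\in\cX}\ \prod_{i\le j}e^{t\eps_ix_{\alpha_i}}\prod_{i>j}\mathbf 1\{x_{\alpha_i}=0\}.
\]
For $j\ge1$, condition on all pairs $(\alpha_i,\eps_i)$ with $i\ne j$, and let $f$ be the product of
their factors. Then \eqref{eq:step} gives $\phi_j\ge(1+\frac t{2L})\phi_{j-1}$. The probability in
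the lemma is $\phi_0$ and the expectation is $\phi_m$.
\end{proof}

The expectation will be estimated by the following standard bound.

\begin{theorem}[Ahlswede and Winter \cite{AW}]\label{thm:AW}
If $Y_1,\dots,Y_m$ are independent, identically distributed, bounded, symmetric random matrices of
size $d$, then
\[
\E\Tr\exp(Y_1+\dots+Y_m)\le d\,\|\E e^{Y_1}\|^m .
\]
\end{theorem}

Indeed, the Golden--Thompson inequality states that $\Tr e^{X+Y}\le\Tr(e^Xe^Y)$ for symmetric $X$
and $Y$. For independent $X$ and $Y$ it gives $\E\Tr e^{X+Y}\le\|\E e^Y\|\,\E\Tr e^X$, and one
applies this $m$ times.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $p$ be the probability of failure, and assume $p>0$. For each of the finitely many samples on
which recovery fails, choose a feasible $M+\Delta\ne M$ with $\|M+\Delta\|_*\le\|M\|_*$. The vector
$(\ip{\Delta}{w_\alpha})_\alpha$ is nonzero and vanishes on that sample. Normalize these vectors in
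$\ell_1$, and call the resulting nonrandom set $\cX$.

Take the $F_\alpha$ from Theorem~\ref{thm:rep} and set
\[
t=\frac1{32\rho},\qquad \delta=\frac t{2L}=\frac1{64L\rho},\qquad
Y_i=\frac{\eps_i}{16\rho}\begin{pmatrix}0&F_{\alpha_i}\\F_{\alpha_i}^T&0\end{pmatrix}.
\]
By Theorem~\ref{thm:rep} and rescaling, each $x\in\cX$ has the form $x_\alpha=\ip{F_\alpha}{Q}$ with
$\|Q\|_*\le2$. Therefore
\[
t\sum_i\eps_ix_{\alpha_i}\le2t\,\Big\|\sum_i\eps_iF_{\alpha_i}\Big\|
=\lambda_{\max}\Big(\sum_iY_i\Big).
\]
By \eqref{eq:F}, $\|Y_1\|\le\frac14$ and $\E Y_1^2\preceq\delta I$. The matrices $Y_1$ and $-Y_1$ have
the same law, and $\cosh y\le1+0.51y^2$ for $|y|\le\frac14$. Hence
$\E e^{Y_1}=\E\cosh Y_1\preceq(1+0.51\delta)I$. Lemma~\ref{lem:escape} and Theorem~\ref{thm:AW} now
give
\[
p\le(1+\delta)^{-m}\,\E\Tr\exp\Big(\sum_iY_i\Big)
\le2(L+n)\Big(\frac{1+0.51\delta}{1+\delta}\Big)^m
\le2(L+n)\exp\Big(-\frac{0.49\,m}{64L\rho+1}\Big).
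\]
Since $L\rho\ge1$ and $65/0.49<133$, we obtain $p\le2(L+n)\exp(-m/(133L\rho))$. Substituting
$\rho=C_*\nu r/n$ finishes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Exact recovery in a general basis can be proved without constructing a certificate. The
hypotheses of \cite{TL} place the normalized measurement vectors of all descent directions in a
linear image of a nuclear norm ball. Replacing the sampled constraints one by one with exponential
weights then reduces the theorem to one matrix exponential moment. The sample is never split into
batches, so only one logarithm appears. The joint coherence condition \eqref{eq:coh3} is used in
\eqref{eq:cone}. We do not know whether an equally short argument can dispense with it for entry
sampling.

\appendix
\section{Appendix: The Constants of Tasissa and Lai}\label{sec:appendix}

Nothing in this appendix is used in the proof of Theorem~\ref{thm:main}.

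\begin{proof}[Proof of Corollary \ref{cor:TL}]
The claim is empty for $n=1$, so let $n\ge2$ and $s=\log n$. We show that \eqref{eq:TL} implies
\eqref{eq:m}. We have $l\ge2.5$, hence $\log(4l)\ge2.3$. Also
$\log(2L+2n)\le\log(3n^2)\le2s+1.1$. Put $q=l\,n^2/L$. Since $133/48<2.8$, it is enough to prove
\begin{equation}\label{eq:arith}
\frac{C}{C_*}\,q\,(\beta s+2.3)\ge2.8\big((\beta+2)s+1.1\big).
\end{equation}
The function $L\mapsto\log_2(4\sqrt{2L})/L$ decreases on $[1,n^2]$, so $q\ge2.5+\log_2n$. In
particular, $q\ge3.5$ and $q\ge2.5+1.44s$.

In case (a), and in case (b) with $h\le16$, we have $C\ge C_*$. As $q\ge2.8$, it suffices to check
\eqref{eq:arith} at $\beta=1$, where
\[
(2.5+1.44s)(s+2.3)-2.8(3s+1.1)=1.44s^2-2.588s+2.67>0
\]
because the discriminant is negative. In case (b) with $16<h\le\log_2n$, we have
$C_1\ge16C_*/h$ and $q\ge h$. Thus $qC/C_*\ge16$, and \eqref{eq:arith} follows from
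$\beta+2\le3\beta$.
\end{proof}

\begin{proposition}\label{prop:counter}
For $1\le k<n$ there are a unit-norm basis of $\R^{n\times n}$ and a rank one matrix $M$ with the
following properties.
\begin{enumerate}
\item[(a)] We have $\lambda_{\max}(H)\le9$, $\lambda\le45$ and $h\le45\sqrt k$. Conditions
\eqref{eq:corr}--\eqref{eq:coh3} hold with $\mu=8$, $c_v=45^2\sqrt k$ and $\nu=576\,n/k$.
\item[(b)] For every $m$, the matrix $M$ solves \eqref{eq:program} with probability at most
$4m/(3n^2)$.
\end{enumerate}
\end{proposition}

For this family $C_1=O(\sqrt k)$ and $l=O(\log n)$. With $\beta=2$ and $C=C_1$, the right side of
\eqref{eq:TL} is therefore $O(n^2k^{-1/2}\log^2n)$. If $k/\log^4n\to\infty$, the probability of
recovery at this sample size tends to zero. So the printed statement is false for unrestricted $h$.
Taking $k=n-1$ shows in the same way that $h^2$ in $C_*$ or $C_2$ cannot be replaced by a smaller
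power of $h$.

\begin{proof}
Index the basis by pairs $\alpha=(i,j)$. Write $X_\alpha$ for the entries of a matrix $X$, and let
$e_\alpha=e_ie_j^T$. Put
\[
u=k^{-1/2}(e_1+\dots+e_k),\qquad v=n^{-1/2}(e_1+\dots+e_n),\qquad M=uv^T,\qquad G=e_nv^T .
\]
The matrices $M=UV^T$ and $G$ have unit Frobenius norm and disjoint supports. With
$c_\alpha=(1+4M_\alpha^2)^{1/2}\in[1,\sqrt5]$, define
\[
w_\alpha=c_\alpha^{-1}(e_\alpha-2M_\alpha G),\qquad z_\alpha=c_\alpha(e_\alpha+2G_\alpha M).
\]
Expanding gives $\|w_\alpha\|_F=1$ and $\ip{w_\alpha}{z_\gamma}=\mathbf 1\{\alpha=\gamma\}$. So the
$w_\alpha$ form a unit-norm basis with dual basis $z_\alpha$.

(a) For every $X$ we have $\ip{X}{w_\alpha}=c_\alpha^{-1}(X-2\ip XG M)_\alpha$ and
$\ip{X}{z_\alpha}=c_\alpha(X+2\ip XM G)_\alpha$. Hence
\begin{equation}\label{eq:frame}
\sum_\alpha\ip{X}{w_\alpha}^2\le9\|X\|_F^2,\qquad \sum_\alpha\ip{X}{z_\alpha}^2\le45\|X\|_F^2 .
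\end{equation}
This gives $\lambda_{\max}(H)\le9$ and $\lambda\le45$. For a vector $y$, take $X=ye_j^T$ in the first
inequality and sum over $j$. The result is $\sum_\alpha w_\alpha w_\alpha^T\preceq9nI$. Taking
$X=e_jy^T$ gives $\sum_\alpha w_\alpha^Tw_\alpha\preceq9nI$. So $\mu=8$ is admissible. Next,
\[
(H^{-1})_{\alpha\gamma}=\ip{z_\alpha}{z_\gamma}
=c_\alpha c_\gamma\big(\mathbf 1\{\alpha=\gamma\}+2M_\alpha G_\gamma+2G_\alpha M_\gamma+4G_\alpha G_\gamma\big).
\]
Here $0\le M_\alpha\le(kn)^{-1/2}$, $0\le G_\alpha\le n^{-1/2}$, $\sum_\gamma M_\gamma=\sqrt{kn}$ and
$\sum_\gamma G_\gamma=\sqrt n$. Therefore $h\le5(1+2+2\sqrt k+4)\le45\sqrt k$, and
$c_v\ge\lambda h$.

Finally, $\|\PT e_\alpha\|_F^2\le u_i^2+v_j^2\le2/k$. It follows that $\|\PT w_\alpha\|_F$ and
$\|\PT z_\alpha\|_F$ are at most $\sqrt5(\sqrt2+2)/\sqrt k\le8/\sqrt k$. By \eqref{eq:frame}, the left
sides of \eqref{eq:coh1} and \eqref{eq:coh2} are at most $576/k=\nu/n$. Also
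$\ip{w_\alpha}{M}^2\le M_\alpha^2\le1/(kn)\le\nu/n^2$, which is \eqref{eq:coh3}.

(b) Let $J$ be the set of $j$ for which $(n,j)$ is not sampled, and let $\theta=|J|/n$. Since
$c_{(n,j)}=1$, the matrix
\[
M-\frac1{2\sqrt n}\sum_{j\in J}z_{(n,j)}=(1-\theta)M-\frac1{2\sqrt n}\,e_n\sum_{j\in J}e_j^T
\]
is feasible and has nuclear norm at most $1-\theta+\frac12\sqrt\theta$. This is less than
$\|M\|_*=1$ when $\theta>\frac14$. So $M$ can be a solution only if at least $3n/4$ draws fall in the
last row. The expected number of such draws is $m/n$, and Markov's inequality gives the bound
$4m/(3n^2)$.
\end{proof}

\end{document}
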